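# A Short Proof That Expansion and Clausal Abstraction Are Stronger Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tentrup's calculus ∀Red+∀Exp+Res for quantified Boolean formulas (QBFs) unifies two calculi for CEGAR based solving, ∀Red+Res and ∀Exp+Res. He showed that some formulas are easy for the unified calculus and exponentially hard for both components. The original proof combines two earlier lower bounds, one of which rests on circuit lower bounds for parity. We give a short proof directly from the rules. Our formulas have $4n+1$ clauses and refutations of size $O(n)$ in the unified calculus, and they require size $2^n$ in each component. A second family, again easy for the unified calculus, requires size $2^n$ in ∀Exp+Res and size $(3/2)^n$ in unrestricted Q-resolution. No earlier lower bound or simulation result is used.

## 1 Introduction

QBF solvers based on counterexample guided abstraction refinement (CEGAR) learn from a failed candidate in one of two ways. Some extend a partial expansion of the universal quantifiers [10]. Others pass sets of clauses between the quantifier levels [12, 14]. The first approach is modeled by the calculus ∀Exp+Res [11] and the second by ∀Red+Res [15].

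Tentrup [15] joined the two by allowing an expansion proof of an inner subformula to serve as an axiom of ∀Red+Res. His central separation [15, Theorem 7] says that the resulting calculus gains more than a choice between two methods: one family of formulas has polynomial refutations in ∀Red+∀Exp+Res and only exponential ones in either component. The proof glues together the formulas $\mathrm{DAG}_n$ [11] and $\mathrm{QParity}_n$ [5] and imports a lower bound for each. The bound for $\mathrm{QParity}_n$ is obtained in [5] from strategy extraction and the hardness of parity for bounded-depth circuits [8]. It reaches ∀Red+Res through a simulation by Q-resolution.

In this paper, we prove the theorem without these ingredients. The observation is that ∀Red+Res already fails on the clauses
$$(\overline{s}_1\lor\dots\lor\overline{s}_n)\land\bigwedge_{i=1}^n (y_i\lor s_i)\land(\overline{y}_i\lor s_i)$$
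once a universal quantifier separates the $y_i$ from the $s_i$. Resolution refutes them at once by starting with the $y_i$. A calculus that must eliminate the $s_i$ first has to treat each assignment of the $y_i$ separately. We place these clauses behind a standard formula that is hard for expansion. Both lower bounds then follow by finding, for every $\beta\in\{0,1\}^n$, a piece of the refutation that spells out $\beta$.

The proof in [15] also asserts hardness for unrestricted Q-resolution, which goes beyond the statement of the theorem. We recover this separation too, using a variant of our formulas and one further counting argument.

## 2 Preliminaries

### 2.1 Quantified Boolean Formulas

A QBF has the form $Q_1X_1\dots Q_mX_m.\,\varphi$. The quantifiers $Q_k\in\{\exists,\forall\}$ alternate, the blocks $X_k$ are disjoint sets of variables, and the *matrix* $\varphi$ is a set of clauses. The variables of $X_k$ and their literals have *level* $k$. We write $0$ and $1$ for the truth values.

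### 2.2 Resolution

Resolution derives $C\lor C'$ from $C\lor v$ and $C'\lor\overline{v}$. A *resolution refutation* is a derivation of the empty clause, and its size is its number of clauses. An assignment that satisfies both premises satisfies the conclusion, so only unsatisfiable clause sets have refutations.

## 3 Proof Calculi

We recall the calculi from [11, 15] in Sects. 3.1 and 3.2 and prove the separation in Sect. 3.3.

### 3.1 Clausal Abstraction

A *proof object* $\mathcal P^k$ is a set $\mathcal P$ of clauses of the matrix together with a level $k\in\{0,\dots,m\}$. By $\mathit{lit}(\mathcal P^k)$ we denote the disjunction of all literals of level $k$ that occur in the clauses of $\mathcal P$. The calculus ∀Red+Res has three rules.

- **(init)** Derive the *leaf* $\{C\}^k$ if the clause $C$ has no literal of level greater than $k$.
- **(res)** If $Q_k=\exists$, derive $(\mathcal P_1\cup\dots\cup\mathcal P_j)^{k-1}$ from $\mathcal P_1^k,\dots,\mathcal P_j^k$ and a resolution refutation of $\mathit{lit}(\mathcal P_1^k)\land\dots\land\mathit{lit}(\mathcal P_j^k)$.
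- **(∀red)** If $Q_k=\forall$, derive $\mathcal P^{k-1}$ from $\mathcal P^k$ provided that $\mathit{lit}(\mathcal P^k)$ has no complementary literals.

A *refutation* derives an object of level $0$, its *root*. Its size is the number of proof objects plus the number of inner nodes of the attached resolution refutations.

### 3.2 Expansion

An *expansion tree* $\mathcal T$ branches on assignments to the universal blocks, in prefix order. Each root-to-leaf path is thus an assignment $\alpha$ to all universal variables. The path contributes a copy of the matrix in which the universal variables are instantiated by $\alpha$, and each existential variable $v$ is replaced by a copy indexed by the values that $\alpha$ gives to the universal variables preceding $v$. The *expansion* is the conjunction of these matrices over all paths.

A ∀Exp+Res refutation consists of a tree and a resolution refutation of its expansion. Its size is the sum of their sizes. The unified calculus ∀Red+∀Exp+Res adds one rule to ∀Red+Res.

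- **(∀exp-res)** Let $Q_k=\exists$ and let $\mathcal P$ be a set of clauses of the matrix. Delete from these clauses all literals of level less than $k$, and quantify the result by $Q_kX_k\dots Q_mX_m$. From a ∀Exp+Res refutation of this QBF, derive $\mathcal P^{k-1}$.

The size of that ∀Exp+Res refutation is added to the size of the proof.

### 3.3 Separating the Unified Calculus from Its Components

For $n\ge1$, the formula $\Phi_n$ has the prefix
$$\exists x_1\,\forall u_1\,\exists t_1\ \cdots\ \exists x_n\,\forall u_n\,\exists t_n\ \ \exists y_1\dots y_n\ \forall z\ \exists s_1\dots s_n .$$
Adjacent existential quantifiers form one block. Hence $x_i,u_i,t_i$ have levels $2i-1,\,2i,\,2i+1$, and $y_i,z,s_i$ have levels $2n+1,\,2n+2,\,2n+3$. The matrix consists of the clauses
$$
\begin{aligned}
A_{i,0}&=x_i\lor u_i\lor t_i, &\qquad B_{i,0}&=y_i\lor s_i,\\
A_{i,1}&=\overline{x}_i\lor\overline{u}_i\lor t_i, & B_{i,1}&=\overline{y}_i\lor s_i
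\end{aligned}
$$
for $1\le i\le n$, and the clause
$$D=\overline{t}_1\lor\dots\lor\overline{t}_n\lor z\lor\overline{s}_1\lor\dots\lor\overline{s}_n .$$
The formula is false: playing $u_i=x_i$ and $z=0$ forces every $t_i$ and $s_i$ to be true, which falsifies $D$.

**Theorem 1.** *The formulas $\Phi_n$ have ∀Red+∀Exp+Res refutations of size $O(n)$. Every refutation of $\Phi_n$ in ∀Red+Res or in ∀Exp+Res has size at least $2^n$.*

*Proof.* **The short refutation.** Let $\mathcal R_i$ consist of $D$, all $B$-clauses, and all $A_{j,c}$ with $j>i$. For $i=n,\dots,1$ we derive the two objects
$$(\mathcal R_i\cup\{A_{i,c}\})^{2i},\qquad c\in\{0,1\}. \tag{1}$$

For $i=n$, apply (∀exp-res) at level $2n+1$ to $\mathcal R_n\cup\{A_{n,c}\}$, using the single path $z=0$. Up to renaming, the expansion is
$$(t_n)\land(\overline{t}_n\lor\overline{s}_1\lor\dots\lor\overline{s}_n)\land\bigwedge_{j=1}^n(y_j\lor s_j)\land(\overline{y}_j\lor s_j).$$
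Resolving on each $y_j$, then on each $s_j$, and then on $t_n$ refutes it in $2n+1$ steps.

Each object in (1) has just one literal of level $2i$, so (∀red) moves it to level $2i-1$. If $i>1$, the two objects now have the $\mathit{lit}$-clauses $x_i\lor\overline{t}_{i-1}$ and $\overline{x}_i\lor\overline{t}_{i-1}$. The leaf $\{A_{i-1,c}\}^{2i-1}$ has the $\mathit{lit}$-clause $t_{i-1}$. Applying (res) to these three objects, once for each $c$, gives (1) for $i-1$. If $i=1$, the $\mathit{lit}$-clauses are $x_1$ and $\overline{x}_1$, and (res) gives the root. Each round has constant size, so the total is $O(n)$.

**Lower bound for ∀Exp+Res.** We show that, for every $\beta\in\{0,1\}^n$, the tree of a refutation has a path with $(u_1,\dots,u_n)=\beta$. Suppose that $\beta$ is missing. Set all copies of $x_i$ to $\beta_i$ and all copies of $y_i$ and $s_i$ to $1$. Set a copy of $t_i$ to $1$ exactly if its index gives $u_i$ the value $\beta_i$. This is well defined because $u_i$ precedes $t_i$.

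Consider any path. The $B$-clauses hold. If $u_i=\beta_i$, then $t_i$ satisfies $A_{i,0}$ and $A_{i,1}$. Otherwise $x_i\ne u_i$, which also satisfies both. Since $u_i\ne\beta_i$ for some $i$, the literal $\overline{t}_i$ satisfies $D$. The expansion is therefore satisfiable, a contradiction. So the tree has at least $2^n$ leaves.

**Lower bound for ∀Red+Res.** We show that, for every $\beta\in\{0,1\}^n$, a refutation contains the object $\mathcal P_\beta^{2n+2}$, where
$$\mathcal P_\beta=\{D,B_{1,\beta_1},\dots,B_{n,\beta_n}\}.$$
Let $\sigma$ set $x_i=0$, $t_i=1$ and $y_i=\beta_i$ for all $i$. Call an object $\mathcal P^k$ with $k\le 2n+2$ *falsified* if $\sigma$ makes false every existential literal of level at most $k$ in the clauses of $\mathcal P$. The root is falsified vacuously. No leaf is falsified, because a leaf of level $k\le 2n+2$ consists of some $A_{i,c}$, whose true literal $t_i$ has level at most $k$.

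A falsified object $\mathcal P^k$ with $k<2n+2$ has a falsified premise. Indeed, its premises are subsets of $\mathcal P$, so only level $k+1$ needs checking. For (∀red), that level has no existential literals. For (res), the $\mathit{lit}$-clauses of the premises are jointly unsatisfiable, so $\sigma$ falsifies one of them.

Starting at the root, we thus reach a falsified object $\mathcal P^{2n+2}$. It contains no $A$-clause and no $B_{i,1-\beta_i}$, so $\mathcal P\subseteq\mathcal P_\beta$. As it is not a leaf, it is derived by (res) from objects of the last level, and these are leaves. Hence the clauses of $\mathcal P$, restricted to the $s$-variables, are unsatisfiable. For $\mathcal P_\beta$ these restrictions are
$$(\overline{s}_1\lor\dots\lor\overline{s}_n),\ (s_1),\ \dots,\ (s_n),$$
and every proper subset of them is satisfiable. So $\mathcal P=\mathcal P_\beta$, and the refutation has at least $2^n$ objects. ∎

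Neither lower bound counts resolution steps, so both remain valid if propositional refutations are free. The bound for ∀Exp+Res also holds if only clauses are counted: keep one path for each initial clause that the refutation uses, and apply the argument to the pruned tree.

### 3.4 Comparison to Q-Resolution

Theorem 1 is the full statement of [15, Theorem 7]. We now treat the additional claim about Q-resolution made in its proof.

A *Q-resolution* refutation [13] is a sequence of non-tautological clauses that ends in the empty clause. Each clause belongs to the matrix, or is a resolvent of earlier clauses on an existential variable, or arises from an earlier clause by *reduction*. Reduction deletes a universal literal whose level exceeds that of every existential literal in the clause. The size is the number of clauses.

Let $\Psi_n$ have the prefix and the $A$-clauses of $\Phi_n$. Its remaining clauses are adapted from $\mathrm{QParity}_n$ [5]. They are the *parity clauses*, that is, the two binary clauses expressing $s_1=y_1$ and the four ternary clauses expressing $s_j=s_{j-1}\oplus y_j$ for each $j\ge2$, together with
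$$D_0=\overline{t}_1\lor\dots\lor\overline{t}_n\lor z\lor s_n,\qquad D_1=\overline{t}_1\lor\dots\lor\overline{t}_n\lor\overline{z}\lor\overline{s}_n .$$

**Theorem 2.** *The formulas $\Psi_n$ have ∀Red+∀Exp+Res refutations of size $O(n)$. They require size at least $2^n$ in ∀Exp+Res and at least $(3/2)^n$ in Q-resolution.*

*Proof.* **The short refutation.** In $\mathcal R_i$, replace $D$ and the $B$-clauses by $D_0$, $D_1$ and the parity clauses. This changes no literals of level at most $2n$, so only the case $i=n$ of (1) needs a new argument.

Expand $z$ both ways, and write $s_j$ and $s_j'$ for the copies with $z=0$ and $z=1$. We derive $\overline{s}_j\lor s_j'$ and $s_j\lor\overline{s}_j'$ by induction on $j$. For $j=1$, resolve on $y_1$. For $j>1$, fix one of the two target clauses. For each value of $y_j$, resolving one of the clauses for $j-1$ with one parity clause from each copy gives the target extended by the literal of $y_j$ that this value falsifies. Resolving the two results on $y_j$ gives the target. The expansion also contains $t_n$, $\overline{t}_n\lor s_n$ and $\overline{t}_n\lor\overline{s}_n'$. Together with $\overline{s}_n\lor s_n'$, these yield the empty clause. This takes $O(n)$ steps.

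**Lower bound for ∀Exp+Res.** Use the assignment from Theorem 1, but set all copies of $y_j$ and $s_j$ to $0$. The parity clauses hold, and the literal that satisfied $D$ satisfies $D_0$ and $D_1$.

**Lower bound for Q-resolution.** Fix a refutation. Consider the $3^n$ partial assignments $\rho$ that set every $t_i$ to $1$, set each $y_j$ to $0$ or $1$ or leave it open, and assign nothing else. Let $C_\rho$ be the first clause of the refutation that has no $s$-variable and no literal made true by $\rho$. It exists because the empty clause qualifies.

Every model of the matrix that extends $\rho$ satisfies all clauses up to and including $C_\rho$. This follows by induction along the refutation, where only reduction needs attention. The premise of such a reduction precedes $C_\rho$ and has no $s$-variable, since these variables are innermost. It therefore has a literal made true by $\rho$. That literal is existential and survives the reduction.

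It follows that every open $y_j$ occurs in $C_\rho$. Otherwise, extend $\rho$ to all variables except $y_j,s_1,\dots,s_n$ so that $C_\rho$ is false. Choose $y_j$ such that $y_1\oplus\dots\oplus y_n\ne z$, and set $s_i=y_1\oplus\dots\oplus y_i$ for all $i$. This is a model of the matrix that extends $\rho$ and falsifies $C_\rho$, a contradiction.

Given the clause $C_\rho$, there are thus at most two possibilities for $\rho$ at each $y_j$. If $y_j$ does not occur in the clause, it is not open. If it occurs, it does not have the satisfying value. Each clause therefore equals $C_\rho$ for at most $2^n$ choices of $\rho$, and there are at least $3^n/2^n$ clauses. ∎

## 4 Related Work

The calculi ∀Red+Res and ∀Red+∀Exp+Res and the separation itself are due to Tentrup [15]. So is the design of an outer part that is hard for expansion and an inner part that is hard for clausal abstraction, joined in one long clause. Our contribution is an inner part for which the lower bound can be read off the rules, and the resulting self-contained proof.

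The $A$-clauses come from the equality formulas of Beyersdorff, Blinkhorn and Hinde [2]. With an interleaved prefix they are a compact form of $\mathrm{DAG}_n$ by Janota and Marques-Silva [11]; to our recollection, this version appears in Blinkhorn's thesis [6]. Our lower bound for ∀Exp+Res is the known argument that an expansion must contain the range of a universal winning strategy, developed in general by Beyersdorff and Blinkhorn [1]. The need for many alternations in such separations is studied in [4].

That eliminating inner variables first can force many clauses over the outer ones was exploited in [11] for level-ordered Q-resolution. Following an assignment from the root of a proof is a standard technique, used for example in [9] for term resolution. The parity formulas and their short expansion refutations are from [5]. The count in Theorem 2 is a restriction argument of a familiar kind, and the size–width method of [3] gives another route to Q-resolution lower bounds of this type.

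Böhm and Beyersdorff [7] recently proved lower bounds for a proof system that models the core procedure of the solver CAQE. They show that ∀Red+Res can be exponentially more concise than that system, so those bounds do not by themselves apply to ∀Red+Res.

## 5 Conclusion

We have reproved that ∀Red+∀Exp+Res is exponentially stronger than both of its components on a single family of formulas. On $\Phi_n$, expansion must list every assignment to the $u_i$, and clausal abstraction must list every assignment to the $y_i$. The unified calculus avoids both enumerations by expanding only the inner part. A variant of the formulas gives an elementary proof of the corresponding separation from Q-resolution and ∀Exp+Res.

## References

1. Beyersdorff, O., Blinkhorn, J.: Lower bound techniques for QBF expansion. Theory Comput. Syst. 64 (2020)
2. Beyersdorff, O., Blinkhorn, J., Hinde, L.: Size, cost, and capacity: a semantic technique for hard random QBFs. Log. Methods Comput. Sci. 15(1) (2019). arXiv:1712.03626
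3. Beyersdorff, O., Blinkhorn, J., Mahajan, M., Peitl, T.: Hardness characterisations and size-width lower bounds for QBF resolution. ACM Trans. Comput. Log. 24(2) (2023)
4. Beyersdorff, O., Chew, L., Clymo, J., Mahajan, M.: Short proofs in QBF expansion. In: SAT (2019). ECCC TR18-102
5. Beyersdorff, O., Chew, L., Janota, M.: Proof complexity of resolution-based QBF calculi. In: STACS (2015)
6. Blinkhorn, J.: Quantified Boolean Formulas: Proof Complexity and Models of Solving. PhD thesis, University of Leeds (2019)
7. Böhm, B., Beyersdorff, O.: Towards understanding the complexity of CAQE: a proof-theoretic analysis of its core procedure. arXiv:2611.19613 (2026)
8. Håstad, J.: Almost optimal lower bounds for small depth circuits. In: STOC (1986)
9. Janota, M., Grigore, R., Marques-Silva, J.: On QBF proofs and preprocessing. In: LPAR (2013). arXiv:1310.2491
10. Janota, M., Klieber, W., Marques-Silva, J., Clarke, E.: Solving QBF with counterexample guided refinement. Artif. Intell. 234 (2016)
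11. Janota, M., Marques-Silva, J.: Expansion-based QBF solving versus Q-resolution. Theor. Comput. Sci. 577 (2015)
12. Janota, M., Marques-Silva, J.: Solving QBF by clause selection. In: IJCAI (2015)
13. Kleine Büning, H., Karpinski, M., Flögel, A.: Resolution for quantified Boolean formulas. Inf. Comput. 117(1) (1995)
14. Rabe, M.N., Tentrup, L.: CAQE: a certifying QBF solver. In: FMCAD (2015)
15. Tentrup, L.: On expansion and resolution in CEGAR based QBF solving. In: CAV (2017). arXiv:1803.09559
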